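\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\tD}{\widetilde{\Delta}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sd}{sd}

\begin{document}
\title{On the limits of distance covariance for categorical data: Label-invariant detection, worst-case efficiency, and screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two permutation tests based on distance covariance detect an association between categorical variables from $O(1/\Delta)$ observations, where $\Delta$ is the squared distance covariance. This rate is minimax optimal, but it does not say how much better another test can do on a given table. We study this question for label-invariant tests, which ignore the names of the categories. First, over tables of all sizes, the smallest $\Delta$ that such a test can detect from $n$ observations has order $(\log n)/n^4$. Among tables with $\Delta\le h^2(\log n)/n^4$, the smallest attainable sum of the two error probabilities converges to $e^{-\kappa h}$, where $\kappa=0.638\ldots$. We also find the order of the smallest detectable $\Delta$ for every table size. Second, at any fixed level and power, whatever a label-invariant test detects from $n$ observations, both distance covariance tests detect from $O(n^4/\log n)$. We construct tables on which they need this many, while a simple exact test needs $n$. Finally, we give consequences for marginal feature screening with arbitrarily many categories.
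\end{abstract}

\section{Introduction}
Variables such as haplotypes, diagnostic codes and words can have more categories than there are observations. An analyst who measures their association by one particular functional therefore needs to know what that functional can miss. We study this question for the distance covariance, starting with the notation and the known guarantees.

Let $X\in\{1,\ldots,I\}$ and $Y\in\{1,\ldots,J\}$ have joint distribution $\pi=\{\pi_{ij}\}$, which we call a table. Write $p_i=\pi_{i+}$ and $q_j=\pi_{+j}$ for its margins, $\pi^0=p\otimes q$ for their product, and $D=\pi-\pi^0$. The squared distance covariance is
\[
\Delta=\|D\|^2=\sum_{i=1}^I\sum_{j=1}^J(\pi_{ij}-p_iq_j)^2 .
\]
Two permutation tests of independence are based on it. Zhang \cite{Z19} uses the plug-in estimate $\hD=\|\widehat D\|^2$, where $\widehat D=\widehat\pi-\widehat p\otimes\widehat q$. Berrett, Kontoyiannis and Samworth \cite{BKS,BS} use the unbiased estimate $\tD$, the U-statistic with kernel
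\begin{equation}\label{kernel}
1\{X_1=X_2\}\big(1\{Y_1=Y_2\}-2\cdot1\{Y_1=Y_3\}+1\{Y_3=Y_4\}\big).
\end{equation}

Zhang \cite{Z24} proved that $\Delta$ has a bounded influence function whatever the numbers of categories, in contrast to Pearson's Chi-squared functional. The same paper proved that screening by $\hD$ or $\tD$ is consistent when the numbers of categories are bounded, a restriction retained in the extension to general encodings \cite{Z26}. The robustness comes from leaving out Pearson's denominators $p_iq_j$. This also gives very little weight to dependence among rare categories, and our aim is to find how much can be lost as a result.

Minimax theory does not settle this. The test based on $\tD$ has high power when $\Delta\ge C/n$, and no test improves on this rate for \emph{all} tables \cite{BKS,BS}; see also \cite{KBW}. Those lower bounds exhibit some hard tables with a given $\Delta$. We need a bound for \emph{every} table with that $\Delta$, including the easiest one. The elementary bound $n\sqrt{IJ\Delta}/2$ on the total variation distance between the two samples is of this kind, but it becomes useless as the table grows.

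The closest work in spirit is that of Acharya et al.\ \cite{A11,A12}, from whom we take the benchmark of the best label-invariant test that knows the distributions. For the two-sample problem, they construct a test that needs $n^{3/2}$ observations, up to logarithmic factors, when the benchmark needs $n$, and they show that every test sometimes needs order $n^{7/6}$. Valiant \cite{V} bounds the power of label-invariant tests through low-frequency moments. For a different sampling model, Borgs et al.\ \cite{BCCL} show that a kernel metric governs the convergence of unlabelled sparse random graphs. We are not aware of an earlier bound on the power of all label-invariant independence tests in terms of $\Delta$ alone.

We prove such a bound and find its sharp asymptotic form. The extremal table is an independent table with a few gross errors, in which both variables are replaced by rare labels. It follows that no label-invariant test can reduce the sample size of the distance covariance tests by more than a fourth root, and that this reduction occurs up to a logarithmic factor, which we determine.

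Section 2 finds the weakest dependence that a label-invariant test can detect. Section 3 derives the worst-case efficiency of the two permutation tests, and Section 4 treats feature screening. Section 5 discusses what remains open. The longer proofs are in the Appendix. Throughout, $c$ and $C$ are positive constants that may change from line to line and are absolute unless stated otherwise.

\section{Detection limits under fixed and diverging dimensions}

\subsection{Problem formulation}
A test $\phi\in[0,1]$ based on observations $O_l=(X_l,Y_l)$, $l=1,\ldots,n$, is \emph{invariant} if permuting the row labels or the column labels does not change it. Equivalently, $\phi$ depends only on the \emph{pattern} of the sample, which records the pairs of observations that share a row and the pairs that share a column. The Chi-squared, likelihood ratio, Fisher and distance covariance tests are all invariant. Define
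\[
V_n(\pi)=\max_{\phi\ \mathrm{invariant}}\big(E_\pi\phi-E_{\pi^0}\phi\big).
\]
Thus $1-V_n(\pi)$ is the smallest sum of the two error probabilities, even for an invariant test designed with knowledge of $\pi$.

By averaging, we may assume that $\phi$ is symmetric in the $n$ observations. We set $\phi=0$ on patterns that cannot occur in an $I\times J$ table. Then $\phi$ can also be evaluated on samples containing an extra label $*$ that does not belong to the table.

For $n\ge3$, let $A_p=\{i:np_i\le\log n\}$ and define
\[
\rho_p=\sum_i\min(1,np_i),\qquad M_p=\sum_{i\in A_p}p_i(1-p_i)^{n-1},
\]
with $A_q$, $\rho_q$ and $M_q$ defined likewise. The quantity $\rho_p\le I\wedge n$ bounds the expected number of occupied rows, and $M_p$ is the expected missing mass \cite{Good} of the rare rows. Since $(1-x)^{n-1}\ge\exp(-nx-nx^2)$ for $0\le x\le1/2$, we have, for $0<\gamma\le1$,
\begin{equation}\label{mass}
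\sum_{i:\,np_i\le\gamma\log n}p_i\le Cn^\gamma M_p,
\qquad\text{and hence}\qquad
\rho_p\le\frac{n}{\gamma\log n}+Cn^{1+\gamma}M_p .
\end{equation}

\subsection{The influence of one observation}
We pass from $\pi$ to $\pi^0$ one observation at a time. Let $\phi$ be symmetric and invariant. Let $O_1,\ldots,O_{n-1}$ be independent, with possibly different laws, and let $\cR$ and $\cC$ be the sets of rows and columns that they occupy. Put
\[
g(x,y)=E\phi\big(O_1,\ldots,O_{n-1},(x,y)\big),\qquad
G_{ij}=g(i,j)-g(i,*)-g(*,j)+g(*,*).
\]
The rows and columns of $D$ sum to zero. Changing the law of an independent last observation from $\pi^0$ to $\pi$ therefore changes $E\phi$ by
\begin{equation}\label{step}
\sum_{i,j}D_{ij}\,g(i,j)=\sum_{i,j}D_{ij}G_{ij}.
\end{equation}

\begin{Lem}\label{Lbasic}
We have $|g(i,j)-g(*,j)|\le P(i\in\cR)$ and $|G_{ij}|\le2P(i\in\cR,\,j\in\cC)$. If every observation has margins $p$ and $q$, then \eqref{step} is at most $2\sqrt{\Delta\rho_p\rho_q}$ in absolute value. Consequently,
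\[
V_n(\pi)\le2n\sqrt{\Delta\rho_p\rho_q}\le2n^2\sqrt\Delta .
\]
\end{Lem}
\begin{proof}
If $i\notin\cR$, replacing $i$ by $*$ in the last observation leaves the pattern unchanged, and the same holds for columns. This gives the first two bounds. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_{i,j}D_{ij}G_{ij}\Big|\le2E\sum_{(i,j)\in\cR\times\cC}|D_{ij}|
\le2\sqrt\Delta\,E\sqrt{|\cR||\cC|}\le2\sqrt{\Delta\rho_p\rho_q}.
\]
Summing over the $n$ observations gives the last claim.
\end{proof}

Lemma \ref{Lbasic} already gives the right power of $n$. To find the logarithm and the constant, we show that an observation with a new label has little influence when many other observations also have new labels. The proof is in A.1.

\begin{Lem}\label{Lfresh}
Let $n\ge3$ and $2\le r\le n$. Suppose that $r-1$ of $O_1,\ldots,O_{n-1}$ have law $\pi^0$, the other laws being arbitrary. Put $m_p=E\,p(A_p\setminus\cR)$ and $m_q=E\,q(A_q\setminus\cC)$. Then, reading $1/0$ as $\infty$,
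\[
\sum_{i,j}p_iq_j\{g(i,j)-g(*,j)\}^2\le\frac{C\log n}{r\,m_p},\qquad
\sum_{i,j}p_iq_jG_{ij}^2\le\frac{C\log^2n}{r\,m_pm_q}.
\]
\end{Lem}

\begin{Lem}\label{Lmissing}
For every table and every $n\ge3$,
\[
V_n(\pi)\le Cn^2\sqrt\Delta\,(nM_pM_q)^{-1/8}\log n .
\]
\end{Lem}
\begin{proof}
By Lemma \ref{Lbasic}, we may assume $nM_pM_q>16$. Put $\theta=(nM_pM_q)^{-1/4}\in[n^{-1/4},1/2)$ and $r=\lceil\theta n\rceil+1\le n$. Change the laws from $\pi$ to $\pi^0$ one at a time. The first $r-1$ changes alter $E\phi$ by at most $4\theta n^2\sqrt\Delta$ in total.

At each later change, Lemma \ref{Lfresh} applies with $m_p=M_p$ and $m_q=M_q$. By Lemma \ref{Lbasic}, the cells with $np_i\le\theta$ or $nq_j\le\theta$ contribute at most $4\theta E(|\cR||\cC|)\le4\theta n^2$ to $\|G\|^2$. The other cells contribute at most
\[
\frac{n^2}{\theta^2}\cdot\frac{C\log^2n}{rM_pM_q}\le C\theta n^2\log^2n .
\]
By \eqref{step}, each such change alters $E\phi$ by at most $Cn\sqrt{\theta\Delta}\log n$, and the result follows.
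\end{proof}

\subsection{A table with gross errors}
Let $u$ and $u'$ be uniform on disjoint sets of $I_1$ and $I_2$ rows, and let $v$ and $v'$ be uniform on disjoint sets of $J_1$ and $J_2$ columns. For $a>0$ and $w=a/n<1$, consider
\begin{equation}\label{table}
\pi=(1-w)\,u\otimes v+w\,u'\otimes v'.
\end{equation}
We call the two components, and their rows and columns, clean and contaminated. Here $D=w(1-w)(u-u')\otimes(v-v')$, so
\begin{equation}\label{tableD}
\Delta=w^2(1-w)^2\Big(\frac1{I_1}+\frac1{I_2}\Big)\Big(\frac1{J_1}+\frac1{J_2}\Big).
\end{equation}

\begin{Lem}\label{Lexample}
Fix $a$, and let $J^*_n=\lfloor n/(\log n+\sqrt{\log n})\rfloor$. If $n\to\infty$ with $n/I_1\to\lambda\in[1,\infty]$ and $J_1\le J^*_n$, then the tables \eqref{table} satisfy
\[
\liminf V_n(\pi)\ge1-\exp\{-a(1-e^{-\lambda})\}.
\]
\end{Lem}
\begin{proof}
Flag an observation if its column contains at most $\ell=\lceil\log\log n\rceil$ observations. Reject if no flagged observation shares a row with an unflagged one. This test is invariant.

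Under both $\pi$ and $\pi^0$, the count of a clean column is stochastically at least a binomial variable with mean $\nu=\log n+\sqrt{\log n}+o(1)$. By Chernoff's bound, it is at most $\ell$ with probability at most $e^{-\nu}(e\nu/\ell)^\ell=o(1/n)$. The total count $F$ of the contaminated columns converges in law to Poisson$(a)$. Hence, with probability tending to one, the flagged observations are exactly those in contaminated columns. The power under $\pi$ therefore tends to one.

Under $\pi^0$, rows are independent of columns. Given $F=f$, let $Q$ be the $p$-mass of the rows missed by the $n-f$ observations in clean columns. The contaminated rows contribute at most $w$ to $Q$. The contribution of the clean rows has mean tending to $e^{-\lambda}$. Its variance is at most $1/I_1$, because the events that two rows are missed are negatively correlated. Either $\lambda=\infty$ or $I_1\to\infty$, so $Q\to e^{-\lambda}$ in probability. The type I error is $EQ^F+o(1)$, which tends to $\exp\{-a(1-e^{-\lambda})\}$.
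\end{proof}

\subsection{Theoretical results}
For $I\ge J\ge2$, define
\[
\delta_n(I,J)=\frac{1}{n^2\,(I\wedge n)\,\{J\wedge(n/\log n)\}} .
\]
Our first theorem identifies $\delta_n(I,J)$ as the order of the smallest detectable $\Delta$ in an $I\times J$ table.

\begin{Thm}\label{Torder}
Let $I\ge J\ge2$.
\begin{itemize}
\item[(i)] For every $n\ge3$ and every $I\times J$ table, $V_n(\pi)\le C\sqrt{\Delta/\delta_n(I,J)}$.
\item[(ii)] For every $b<1$ there are $C_b$ and $n_b$, not depending on $I$ or $J$, such that for each $n\ge n_b$ some $I\times J$ table has $\Delta\le C_b\,\delta_n(I,J)$ and $V_n(\pi)\ge b$.
\end{itemize}
\end{Thm}
\begin{proof}
(i) If $J\le n/\log n$, use Lemma \ref{Lbasic}. Suppose that $J>n/\log n$. If $M_pM_q\ge n^{-1/2}$, Lemma \ref{Lmissing} gives $V_n\le Cn^2\sqrt\Delta/\log n$, which suffices because $I\wedge n\ge n/\log n$. Otherwise one of $M_p,M_q$ is below $n^{-1/4}$. By \eqref{mass} with $\gamma=1/8$, one of $\rho_p,\rho_q$ is then at most $Cn/\log n$. The other is at most $I\wedge n$, and Lemma \ref{Lbasic} applies.

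(ii) Use \eqref{table} with $I_1=I_2=\lfloor I/2\rfloor\wedge n$ and $J_1=J_2=\lfloor J/2\rfloor\wedge J_n^*$. Choose $a$ so that $1-\exp\{-a(1-e^{-1})\}>b$. The bound on $\Delta$ follows from \eqref{tableD}. Every sequence of table sizes has a subsequence along which $n/I_1$ converges in $[1,\infty]$. Hence Lemma \ref{Lexample} gives $V_n\ge b$ for large $n$, uniformly in $I$ and $J$.
\end{proof}

The smallest detectable $\Delta$ thus has order $n^{-2}$ for tables of fixed size, $n^{-3}$ when only one dimension is fixed, and $(\log n)/n^4$ in general. In particular, for tables of any size and $n\ge3$,
\begin{equation}\label{floor}
\Delta(\pi)\ge c\,V_n(\pi)^2\,\frac{\log n}{n^4}.
\end{equation}
On this last scale we can determine the limiting error exactly. Let
\[
\kappa=\max_{\lambda>0}\frac{1-e^{-\lambda}}{\sqrt\lambda}=0.638\ldots,
\]
where the maximum is attained at the positive root $\lambda_*=1.256\ldots$ of $e^\lambda=1+2\lambda$.

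\begin{Thm}\label{Texact}
For every fixed $h>0$,
\[
\lim_{n\to\infty}\ \sup\Big\{V_n(\pi):\ \Delta(\pi)\le h^2\,\frac{\log n}{n^4}\Big\}=1-e^{-\kappa h},
\]
where the supremum is over tables of all finite sizes.
\end{Thm}

The proof is in A.2. Although the problem is symmetric in $X$ and $Y$, the extremal table is not: it has about $n/\lambda_*$ clean rows and $n/\log n$ clean columns. Informally, one variable must have few enough categories for the gross errors to stand out, which is the coupon collector's constraint. The other only has to confirm that these observations are unusual.

\section{Worst-case efficiency of the permutation tests}
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. We write $n$ for the sample size of a competing test and $N\ge4$ for that of the distance covariance tests. A permutation test rejects when its exact permutation p-value is at most $\alpha$. The next lemma collects routine facts, proved in A.3.

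\begin{Lem}\label{Lroutine}
For every table, $|\tD-\hD|\le C/N$, the mean of $\hD$ over all permutations is at most $1/(N-1)$, and $P(|\hD^{1/2}-\Delta^{1/2}|>s)\le C\exp(-cNs^2)$ for all $s>0$.
\end{Lem}

For the lower bound, take \eqref{table} with $I_1=I_2=J_2=n$ and $J_1=\lfloor n/(4\log n)\rfloor$. Then replace each of $X$ and $Y$, independently and with probability $1/2$, by a new label $0$. One may think of $0$ as a value missing completely at random. Call the resulting table $\pi_n$. Masking divides $D$ by four and adds a zero row and a zero column to it, so
\begin{equation}\label{maskedD}
\Delta(\pi_n)\sim\frac{a^2\log n}{2n^4}.
\end{equation}
Let $Z$ be standard normal, and let $x_\alpha$ be the upper $\alpha$ quantile of $Z^2$. The following lemma is proved in A.4.

\begin{Lem}\label{Llimit}
Fix $a$, and let $n,N\to\infty$ with $N\Delta(\pi_n)\to\tau<\infty$. Under $\pi_n$,
\[
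16N\tD\longrightarrow Z^2-1+16\tau,\qquad 16N\hD\longrightarrow Z^2+8+16\tau
\]
in law. Under $\pi_n^0$, the same limits hold with $\tau=0$. The power at $\pi_n$ of each of the two permutation tests converges to $P(Z^2+16\tau>x_\alpha)$.
\end{Lem}

Our competitor is the \emph{singleton test}. Classify each observation by whether it is alone in its row and whether it is alone in its column, and apply the one-sided Fisher exact test for positive association to the resulting $2\times2$ table. This is an invariant permutation test. It has level $\alpha$ under every independent table and uses no knowledge of $\pi$.

\begin{Thm}\label{Teff}
There are constants $c,C>0$, depending only on $\alpha$ and $\beta$, with the following properties.
\begin{itemize}
\item[(i)] Let $\pi$ be any table. Suppose that some invariant test with $n\ge3$ observations has type I error at most $\alpha$ at $\pi^0$ and power at least $1-\beta$ at $\pi$. Then the permutation tests based on $\hD$ and $\tD$ have power at least $1-\beta$ at $\pi$ for all $N\ge Cn^4/\log n$.
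\item[(ii)] For a suitable $a$ and all large $n$, the singleton test with $n$ observations has power at least $1-\beta$ at $\pi_n$. The permutation tests based on $\hD$ and $\tD$ have power below $1-\beta$ at $\pi_n$ for all $N\le cn^4/\log n$.
\end{itemize}
\end{Thm}
\begin{proof}
(i) Since $V_n(\pi)\ge1-\alpha-\beta$, inequality \eqref{floor} makes $N\Delta$ as large as we wish when $C$ is large. By Lemma \ref{Lroutine}, we then have $|\tD-\hD|\le\Delta/16$ for every sample, and $\hD\ge\Delta/4$ with probability at least $1-\beta$. On this event, both p-values are at most the permutation probability that $\hD\ge\Delta/8$. By Markov's inequality, this is at most $8/\{(N-1)\Delta\}\le\alpha$.

(ii) Draw $n$ observations from $\pi_n$. Each clean column has expected count $(2+o(1))\log n$, and the number of contaminated observations converges in law to Poisson$(a)$. With probability tending to one, every clean column, column $0$ and row $0$ contain at least two observations, and no contaminated row or column contains more than one. Let $F$ count the observations alone in their column, and let $B$ count those alone in both their row and their column. In the limit, $F$ is Poisson$(a/2)$ and $B$ given $F$ is binomial$(F,1/2)$.

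The proportion of observations alone in their row has mean tending to $e^{-1/2}/2<0.31$. It changes by at most $2/n$ when one observation changes, so it is below $0.31$ with probability tending to one. The hypergeometric reference law then has mean at most $0.31F$ and variance at most $F/4$. By Chebyshev's inequality, the test rejects if $B\ge0.41F$ and $F\ge25/\alpha$. We choose $a$ so that this event has limiting probability above $1-\beta$.

Next choose $c$ so that $P(Z^2+8a^2c>x_\alpha)<1-\beta$. If the last assertion failed for infinitely many $n$, it would fail along a subsequence on which either $N$ is bounded, or $N\to\infty$ and $N\Delta(\pi_n)\to\tau\le a^2c/2$, by \eqref{maskedD}. In the first case the power is at most $\alpha+2N^2\sqrt{\Delta(\pi_n)}\to\alpha$, by Lemma \ref{Lbasic}. The second case is excluded by Lemma \ref{Llimit}.
\end{proof}

For comparison, Pearson's permutation test satisfies no guarantee like (i), with any function of $n$ in place of $n^4/\log n$. Its difficulties with rare categories are well known \cite{Hab,BS}, and the following example suffices. Toss a fair coin. Independently, let each of $X$ and $Y$ report the coin with probability $1/2$, and otherwise be uniform on $M$ rare labels. Then $\Delta=1/64$, so the distance covariance tests succeed at a sample size that does not depend on $M$.

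Now fix $N$ and let $M\to\infty$, so that with probability tending to one no rare label is repeated. Pearson's statistic is an increasing function of $\sum\widehat\pi_{ij}^2/(\widehat p_i\widehat q_j)$, the sum being over occupied cells. Before and after any permutation, this sum lies in $[W,W+4]$, where $W$ counts the observations with two rare labels. The events that $X$ and $Y$ are rare are independent, so the hypergeometric p-value of $W$ is valid. Pearson's p-value is at least this p-value minus four times the largest hypergeometric point mass, and that mass tends to zero in probability as $N\to\infty$. Hence, for every large $N$, there is an $M$ at which Pearson's permutation test has power below $1-\beta$.

\section{Consequences for feature screening}
As in \cite{Z24}, let $X_1,\ldots,X_K$ be categorical features, let $Y$ be the response, and let $S_T$ index the features that are not independent of $Y$. From $N$ observations, $S_T$ is estimated by $\widehat S(t)=\{k:\hD_k>t\}$ or $\widetilde S(t)=\{k:\tD_k>t\}$. We place no bound on the numbers of categories.

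A marginal rule decides on feature $k$ from the observations of $(X_k,Y)$ alone. If $\pi^{(k)}$ is the table of this pair, then $V_n(\pi^{(k)})$ is the largest Youden index (sensitivity plus specificity minus one) of an invariant marginal rule with $n$ observations. Here specificity refers to an irrelevant feature with the same margins.

\begin{Thm}\label{Tscreen}
\leavevmode
\begin{itemize}
\item[(i)] Let $n\ge3$ and suppose that $V_n(\pi^{(k)})\ge b>0$ for all $k\in S_T$. For $t=c_0b^2(\log n)/n^4$, with an absolute constant $c_0>0$,
\[
P[\widehat S(t)\ne S_T]+P[\widetilde S(t)\ne S_T]\le CK\exp\{-cNb^2(\log n)/n^4\}.
\]
\item[(ii)] For a feature with the table $\pi_n$ of Theorem \ref{Teff}(ii), the singleton test with $n$ observations has Youden index at least $1-\alpha-\beta$ for large $n$. If $N=o(n^4/\log n)$, thresholding $\hD$ or $\tD$ at any nonrandom cutoffs gives a Youden index tending to zero.
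\item[(iii)] Let $\mathcal P$ be a family of tables of arbitrary sizes, closed under relabelling. The condition $\inf_{\pi\in\mathcal P}\max_{i,j}|D_{ij}|>0$ holds if and only if, at some common sample size, there are tests that distinguish every $\pi\in\mathcal P$ from its $\pi^0$ with both error probabilities at most $1/3$. There is one test for each table size, and the tests need not be invariant.
\end{itemize}
\end{Thm}
\begin{proof}
(i) By \eqref{floor}, we can choose $c_0$ so that $\Delta_k\ge4t$ on $S_T$. The bound is trivial if $Nt$ is below an absolute constant. Otherwise $|\tD_k-\hD_k|\le t/2$, so an error on feature $k$ requires $|\hD_k^{1/2}-\Delta_k^{1/2}|>\sqrt t/2$. Apply Lemma \ref{Lroutine} and a union bound.

(ii) The first claim follows from Theorem \ref{Teff}(ii). For the second, use Lemma \ref{Lbasic} along subsequences with $N$ bounded. When $N\to\infty$, Lemma \ref{Llimit} gives the same continuous limit law under $\pi_n$ and $\pi_n^0$, so the difference of the distribution functions tends to zero uniformly.

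(iii) Sufficiency follows from $\Delta\ge\max D_{ij}^2$ and Lemma \ref{Lroutine}. Conversely, average each test over all relabellings. As $\mathcal P$ is closed under relabelling, this gives $V_n(\pi)\ge1/3$ on $\mathcal P$, where $n$ is the common sample size. Lemma \ref{Lbasic} then gives $2\max|D_{ij}|\ge\Delta\ge1/(36n^4)$.
\end{proof}

The proof of (i) uses only a lower bound on the relevant $\Delta_k$, so the bound on the numbers of categories in Condition (1) of \cite{Z24} can be dropped. By (iii), the uniform lower bound on the largest cell covariance in Condition (2) of that paper is necessary for any marginal rule that is to succeed uniformly, at a common sample size, over a family closed under relabelling.

\section{Discussion and conclusions}
For invariant tests, the distance covariance determines the difficulty of every table up to a power. At fixed error probabilities, and for small $\Delta$, the best sample size lies between constant multiples of $\{\Delta^{-1}\log(1/\Delta)\}^{1/4}$ and $\Delta^{-1}$. The upper end is the known minimax rate \cite{BKS}. We have established the lower end, together with its limiting error probability. This supports the use of distance covariance in \cite{Z24}, since its loss against any invariant competitor is polynomial while that of Pearson's test is unbounded. It also shows that the loss can be nearly quartic. Running the singleton test alongside a distance covariance test, each at level $\alpha/2$, protects against the tables constructed here.

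Two questions remain open. First, we have not optimized the dependence on $K$ in Theorem \ref{Tscreen}(i), which would require a version of Theorem \ref{Texact} for very small error probabilities. Second, our screening lower bounds concern marginal rules. A rule that uses all features jointly may learn from one feature which response categories to pool when testing another, and our bounds do not cover this possibility.

\section*{Appendix}

\subsection*{A.1. Proof of Lemma \ref{Lfresh}}
Add an independent $O_n\sim\pi^0$. Let $\mathcal K$ be a set of $r$ indices, including $n$, whose observations have law $\pi^0$. Bars denote averages over $\mathcal K$. Subtracting a constant from $\phi$ does not change the quantities to be bounded, so we assume $E\phi=0$ and $|\phi|\le1$. By symmetry, $E(\phi\mid O_l)=g(O_l)$ for $l\in\mathcal K$. These projections are orthogonal, so Bessel's inequality gives
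\begin{equation}\label{bessel}
\sum_{i,j}p_iq_j\,g(i,j)^2\le1/r .
\end{equation}

To treat the label $*$, we use row weights $\xi_l$, $l\in\mathcal K$, of two kinds.
\begin{itemize}
\item \emph{First kind:} $\xi_l=f(X_l)$, where $\sum_ip_if(i)^2=1$. Put $B_\xi=1$.
\item \emph{Second kind} (if $m_p>0$): $\xi_l=m_p^{-1}1\{X_l\in A_p,\ X_l\ne X_{l'}\text{ for all other }l'\le n\}$. Put $B_\xi^2=(\log n)/m_p$.
\end{itemize}
In both cases,
\begin{equation}\label{weights}
|E\xi_l|\le1,\qquad E\xi_l^2\le B_\xi^2,\qquad\var(\bar\xi)\le CB_\xi^2/r .
\end{equation}
This is clear for the first kind. For the second, $E\xi_l=1$ and $E\xi_l^2=1/m_p$. For distinct $l,l'\in\mathcal K$, let $\cR'$ be the rows occupied by the other $n-2$ observations. Since the observations are independent, the events that two distinct rows are unoccupied are negatively correlated. Also $m_p=\sum_{i\in A_p}p_i(1-p_i)P(i\notin\cR')$. Therefore
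\[
E\xi_l\xi_{l'}\le m_p^{-2}\Big\{\sum_{i\in A_p}p_iP(i\notin\cR')\Big\}^2\le\Big(1-\frac{\log n}n\Big)^{-2}\le1+\frac{C\log n}n ,
\]
which proves \eqref{weights}. Define column weights $\psi_l$ and the constant $B_\psi$ in the same way.

A uniform permutation of the $Y_l$, $l\in\mathcal K$, preserves the law of the sample, fixes the $\xi_l$ and permutes the $\psi_l$. Under this permutation, $\overline{\xi\psi}$ has mean $\bar\xi\bar\psi$ and variance at most $\overline{\xi^2}\;\overline{\psi^2}/(r-1)$. By the Cauchy--Schwarz inequality,
\[
E|\overline{\xi\psi}-\bar\xi\bar\psi|\le B_\xi B_\psi/\sqrt{r-1}.
\]
Moreover, $E|\bar\xi\bar\psi-E\xi_nE\psi_n|\le\sd(\bar\xi)B_\psi+\sd(\bar\psi)$. Using the symmetry of $\phi$ and $E\phi=0$, we obtain
\begin{equation}\label{probe}
|E(\phi\,\xi_n\psi_n)|=\big|E\{\phi\cdot(\overline{\xi\psi}-E\xi_nE\psi_n)\}\big|\le CB_\xi B_\psi/\sqrt r .
\end{equation}

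Let $U=p(A_p\setminus\cR)/m_p$. It has mean one and, by negative correlation, variance at most $(\log n)/(nm_p)$. Take $\xi$ of the second kind and $\psi_l=f(Y_l)$ of the first kind. Integrating over $O_n$ and using invariance gives
\[
E(\phi\,\xi_n\psi_n)=E\Big\{U\sum_jq_jf(j)\,\phi\big(O_1,\ldots,O_{n-1},(*,j)\big)\Big\}.
\]
This differs from $\sum_jq_jf(j)g(*,j)$ by at most $\sd(U)\le B_\xi/\sqrt r$. Applying \eqref{probe}, taking the supremum over $f$, and repeating the argument with rows and columns exchanged, we get
\begin{equation}\label{star}
\sum_jq_j\,g(*,j)^2\le\frac{C\log n}{rm_p},\qquad\sum_ip_i\,g(i,*)^2\le\frac{C\log n}{rm_q}.
\end{equation}

Finally, take both weights of the second kind, and put $U'=q(A_q\setminus\cC)/m_q$. Then $E(\phi\,\xi_n\psi_n)$ differs from $g(*,*)$ by at most
\[
E|UU'-1|\le\sd(U)+\sd(U')+\sd(U)\sd(U')\le3B_\xi B_\psi/\sqrt r .
\]
Hence $g(*,*)^2\le C(\log n)^2/(rm_pm_q)$. Together with \eqref{bessel} and \eqref{star}, this proves both claims. \qed

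\subsection*{A.2. Proof of Theorem \ref{Texact}}
For the lower bound, use \eqref{table} with $I_1=\lfloor n/\lambda_*\rfloor$, $J_1=J_n^*$, $I_2=J_2=n^2$ and $a<h/\sqrt{\lambda_*}$. By \eqref{tableD}, $\Delta\sim a^2\lambda_*(\log n)/n^4$, so the constraint holds for large $n$. Apply Lemma \ref{Lexample} and let $a\uparrow h/\sqrt{\lambda_*}$.

For the upper bound, take any sequence of tables with $\Delta\le h^2(\log n)/n^4$ and any symmetric invariant tests. Fix $0<\epsilon<1/14$. We may assume $M_p\ge M_q$. Along subsequences with $nM_pM_q\ge n^\epsilon$, Lemma \ref{Lmissing} gives $V_n\to0$. Along subsequences with $M_p\le n^{-\epsilon}$, inequality \eqref{mass} with $\gamma=\epsilon/2$ shows that $\rho_p$ and $\rho_q$ are both $O(n/\log n)$, so $V_n\to0$ by Lemma \ref{Lbasic}. It remains to treat
\[
M_p>n^{-\epsilon},\qquad M_q<n^{2\epsilon-1}.
\]

Put $\theta=n^{-3\epsilon}$, let $L=\{j:nq_j\le\theta\}$, and let $H$ be the set of remaining columns. On $L$ we have $(1-q_j)^{n-1}\ge1-\theta$. Using this and \eqref{mass} with $\gamma=1-6\epsilon$, we find for large $n$ that
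\begin{equation}\label{LH}
q(L)\le2n^{2\epsilon-1},\qquad
|H|\le\frac{n}{\gamma\log n}+\frac{Cn^{1+\gamma}M_q}{\theta}\le\frac{(1+o(1))\,n}{(1-6\epsilon)\log n}.
\end{equation}
Define $d_i=\sum_{j\in L}D_{ij}=-\sum_{j\in H}D_{ij}$. The second expression gives $\|d\|^2\le|H|\Delta$. Let $\mu$ be the table equal to $\pi$ on the columns in $L$ and to $\pi^0$ on those in $H$. Its column margin is $q$, and its row margin satisfies $p_i+d_i\le2p_i$.

\medskip\noindent\emph{Step 1: dependence within $H$ can be removed.}
Start from $n$ observations with law $\pi$, and change $r-1=\lceil\theta n\rceil$ of the laws to $\pi^0$. By Lemma \ref{Lbasic}, this alters $E\phi$ by $O(\theta n^2\sqrt\Delta)=o(1)$. Now change the other laws from $\pi$ to $\mu$, one at a time. Since the columns of $D$ sum to zero, each change alters $E\phi$ by
\[
\Big|\sum_i\sum_{j\in H}D_{ij}\{g(i,j)-g(*,j)\}\Big|\le\sqrt{\Delta\Gamma},\qquad
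\Gamma=\sum_i\sum_{j\in H}\{g(i,j)-g(*,j)\}^2 .
\]
Every observation has row margin at most $2p$. By Lemma \ref{Lbasic}, the rows with $np_i\le\theta$ contribute at most
\[
|H|\sum_{i:\,np_i\le\theta}(2np_i)^2\le4\theta n|H|=O(\theta n^2)
\]
to $\Gamma$. For the other rows we use Lemma \ref{Lfresh}. On $A_p$ we have $np_i^2\le(\log n)^2/n$, so for large $n$,
\[
m_p\ge\sum_{i\in A_p}p_i(1-2p_i)^{n-1}\ge\frac12\sum_{i\in A_p}p_i(1-p_i)^{2(n-1)}\ge\frac{M_p^2}2\ge\frac{n^{-2\epsilon}}2 ,
\]
where the third inequality is Cauchy--Schwarz. These rows therefore contribute at most
\[
\frac{n^2}{\theta^2}\cdot\frac{C\log n}{rm_p}=O(n^{1+11\epsilon}\log n)=O(\theta n^2).
\]
All the changes together alter $E\phi$ by $O(n^2\sqrt{\theta\Delta})=o(1)$.

\medskip\noindent\emph{Step 2: coupling the remaining observations.}
We now have independent observations, each with law $\mu$ or $\pi^0$, and we couple them with a sample from $\pi^0$. If $q(L)=0$, the two laws coincide, so assume $q(L)>0$. Both samples can be given the same set $\cS$ of indices whose column lies in $L$, and the same observations outside $\cS$. The size of $\cS$ is binomial$(n,q(L))$.

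Let $\cR_0$ be the set of rows occupied outside $\cS$. Given $\cS$, the rows of these observations are independent with law $p$. Hence $P(i\in\cR_0\mid\cS)\le s_i$, where $s_i=1-(1-p_i)^n$.

For $l\in\cS$, define the \emph{record} of observation $l$ to be $X_l$ if $X_l\in\cR_0$, and $*$ otherwise. The conditional law of $X_l$ is $p$ in one sample, and either $p$ or $p+d/q(L)$ in the other. The two records are thus at total variation distance at most $\sum_{i\in\cR_0}|d_i|/q(L)$. Couple them maximally, independently over $l\in\cS$, and complete the observations from their conditional laws. Put $t=\sum_is_i|d_i|$. For each integer $m\ge0$, the map $x\mapsto(1-x)_+^m$ is convex and nonincreasing. Jensen's inequality, applied given $\cS$, yields
\begin{equation}\label{agree}
P(\text{all records agree})\ge E\Big(1-\frac t{q(L)}\Big)_+^{|\cS|}=\{1-t\wedge q(L)\}^n\ge(1-t)_+^n .
\end{equation}

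If all records agree, the two patterns are equal unless, in one of the samples, two observations in $\cS$ share a column or share a row outside $\cR_0$. In either sample, a shared column has probability at most
\[
n^2\sum_{j\in L}q_j^2\le n\theta\,q(L)\le2n^{-\epsilon}.
\]
A shared row outside $\cR_0$ has probability at most
\[
n^2\sum_i\{p_iq(L)+|d_i|\}^2\{1-p_iq(H)\}^{n-2}\le Cn\,q(L)^2+2n^2\|d\|^2=o(1).
\]
Here we used $q(H)\ge1/2$ and $x(1-x/2)^{n-2}\le C/n$ on $[0,1]$. Combining these bounds with Step 1 and \eqref{agree} gives $V_n\le1-(1-t)_+^n+o(1)$.

\medskip\noindent\emph{Step 3: the constant.}
If $p_i\le n^{-1/2}$, the definition of $\kappa$ gives $s_i^2\le-\kappa^2n\log(1-p_i)\le(1+o(1))\kappa^2np_i$, uniformly in $i$. There are at most $\sqrt n$ other rows. Thus $\|s\|^2\le(1+o(1))\kappa^2n$, and by \eqref{LH},
\[
nt\le n\|s\|\sqrt{|H|\Delta}\le\frac{\kappa h}{\sqrt{1-6\epsilon}}+o(1).
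\]
Therefore $\limsup V_n\le1-\exp(-\kappa h/\sqrt{1-6\epsilon})$. Letting $\epsilon\downarrow0$ completes the proof. \qed

\subsection*{A.3. Proof of Lemma \ref{Lroutine}}
We use the standard formula \cite{SR,Z24}
\[
\tD=\frac{T_1}{N(N-3)}-\frac{2T_2}{N(N-2)(N-3)}+\frac{T_3}{N(N-1)(N-2)(N-3)}.
\]
For the equality indicators in \eqref{kernel}, its three sums are
\begin{gather*}
T_1=N^2\|\widehat\pi\|^2-N,\qquad T_3=(N^2\|\widehat p\|^2-N)(N^2\|\widehat q\|^2-N),\\
T_2=N^3\sum_{i,j}\widehat\pi_{ij}\widehat p_i\widehat q_j-N^2(\|\widehat p\|^2+\|\widehat q\|^2)+N .
\end{gather*}
Expanding in $1/N$ gives, with an absolute constant in the remainder,
\begin{equation}\label{identity}
N\tD=N\hD-(1-\|\widehat p\|^2)(1-\|\widehat q\|^2)+3\hD-4\sum_{i,j}\widehat p_i\widehat D_{ij}\widehat q_j+O(1/N).
\end{equation}
The last sum is at most $\hD^{1/2}$ in absolute value, and $\hD\le2$. This proves the first claim.

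Under permutation, $\widehat D_{ij}$ has mean zero and the hypergeometric variance $\widehat p_i(1-\widehat p_i)\widehat q_j(1-\widehat q_j)/(N-1)$. Summing over cells proves the second claim. Finally,
\[
|\hD^{1/2}-\Delta^{1/2}|\le\|\widehat\pi-\pi\|+\|\widehat p-p\|+\|\widehat q-q\| .
\]
The right side has mean at most $3/\sqrt N$, and it changes by at most $3\sqrt2/N$ when one observation changes. The bounded differences inequality \cite{McD} gives the third claim. \qed

\subsection*{A.4. Proof of Lemma \ref{Llimit}}
Let $\zeta\to0$ be the largest marginal probability of a nonzero label in $\pi_n$. Define $N\times N$ matrices with zero diagonal and off-diagonal entries
\[
A^0_{lm}=1\{X_l=X_m=0\},\qquad A^1_{lm}=1\{X_l=X_m\ne0\},
\]
and define $B^0,B^1$ from $Y$ in the same way. A tilde denotes U-centering, that is, orthogonal projection onto the symmetric matrices with zero diagonal and zero row sums. By \cite{SR},
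\[
\tD=\sum_{s,t\in\{0,1\}}U_{st},\qquad U_{st}=\frac{\langle\widetilde A^s,\widetilde B^t\rangle}{N(N-3)}.
\]
Each $U_{st}$ is the U-statistic with kernel $A^s_{12}(B^t_{12}-2B^t_{13}+B^t_{34})$.

\medskip\noindent\emph{The permuted sample.}
Under a uniform permutation of the $Y_l$, the inner product $\langle\widetilde A^s,\widetilde B^t\rangle$ has mean zero and variance $2\|\widetilde A^s\|^2\|\widetilde B^t\|^2/\{N(N-3)\}$. This is Mantel's formula \cite{Man} for matrices with zero row sums. Projection does not increase norms, all four matrices have squared norm at most $N^2$, and $E\|A^1\|^2,E\|B^1\|^2\le N^2\zeta$. Hence, after permutation, $E(NU_{st})^2\le C\zeta\to0$ for $(s,t)\ne(0,0)$.

The statistic $4U_{00}$ is $\tD$ for the $2\times2$ table of $1\{X=0\}$ and $1\{Y=0\}$, whose empirical margins tend to $(1/2,1/2)$. By the hypergeometric central limit theorem and \eqref{identity}, the permutation law of $16NU_{00}$ converges in probability to that of $Z^2-1$. The same therefore holds for $16N\tD$.

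\medskip\noindent\emph{The observed sample.}
Under $\pi_n$, the indicator $1\{X=0\}$ is independent of $Y$, and $1\{Y=0\}$ is independent of $X$. So each of $U_{00}$, $U_{01}$ and $U_{10}$ has the same law as its permuted version.

The statistic $U_{11}$ is unbiased for $\sum_{i,j\ne0}D_{ij}^2=\Delta$. Its centered first Hoeffding projection is one quarter of the influence function of this functional. Because $D$ vanishes on row and column $0$, this projection equals
\[
\frac12\sum_j\Big(D_{xj}-\sum_ip_iD_{ij}\Big)\big(1\{y=j\}-q_j\big)-\frac\Delta2 ,
\]
in agreement with Lemma 1 of \cite{Z24}. Since $\sum_j(1\{y=j\}-q_j)^2\le2$, its variance is at most $\frac12\sum_{i,j}p_iD_{ij}^2\le\zeta\Delta/2$. The kernel has second moment at most $4P(X_1=X_2\ne0)\le4\zeta$. Hoeffding's variance formula \cite{Hoe} now gives
\[
\var(NU_{11})\le C\zeta(N\Delta+1)\to0 .
\]
Thus $NU_{11}\to\tau$ in probability, and $16N\tD\to Z^2-1+16\tau$ in law. The argument applies to $\pi_n^0$ with $D=0$.

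\medskip\noindent\emph{Conclusion.}
By Lemma \ref{Lroutine}, $\hD\to0$ in probability for both the observed and the permuted sample. For both, \eqref{identity} gives
\[
N\hD=N\tD+(1-\|\widehat p\|^2)(1-\|\widehat q\|^2)+o_P(1).
\]
The middle term is unchanged by permutation and tends to $9/16$, which gives the limit of $16N\hD$. The law of $Z^2$ is continuous, so the permutation distribution functions converge uniformly, in probability. Both p-values therefore equal $\Psi(16N\tD+1)+o_P(1)$, where $\Psi(x)=P(Z^2\ge x)$. The limiting power follows. \qed

\begin{thebibliography}{99}
\bibitem{A11} J. Acharya, H. Das, A. Jafarpour, A. Orlitsky and S. Pan (2011). Competitive closeness testing. \emph{Proceedings of COLT}, PMLR 19, 47--68.
\bibitem{A12} J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan and A. Suresh (2012). Competitive classification and closeness testing. \emph{Proceedings of COLT}, PMLR 23, 22.1--22.18.
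\bibitem{BKS} T. B. Berrett, I. Kontoyiannis and R. J. Samworth (2021). Optimal rates for independence testing via U-statistic permutation tests. \emph{Annals of Statistics} 49, 2457--2490.
\bibitem{BS} T. B. Berrett and R. J. Samworth (2021). USP: an independence test that improves on Pearson's chi-squared and the G-test. \emph{Proceedings of the Royal Society A} 477, 20210549.
\bibitem{BCCL} C. Borgs, J. T. Chayes, H. Cohn and L. M. Lov\'asz (2018). Identifiability for graphexes and the weak kernel metric. arXiv:1804.03277.
\bibitem{Good} I. J. Good (1953). The population frequencies of species and the estimation of population parameters. \emph{Biometrika} 40, 237--264.
\bibitem{Hab} S. J. Haberman (1988). A warning on the use of chi-squared statistics with frequency tables with small expected cell counts. \emph{Journal of the American Statistical Association} 83, 555--560.
\bibitem{Hoe} W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.
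\bibitem{KBW} I. Kim, S. Balakrishnan and L. Wasserman (2022). Minimax optimality of permutation tests. \emph{Annals of Statistics} 50, 225--251.
\bibitem{Man} N. Mantel (1967). The detection of disease clustering and a generalized regression approach. \emph{Cancer Research} 27, 209--220.
\bibitem{McD} C. McDiarmid (1989). On the method of bounded differences. \emph{Surveys in Combinatorics}, 148--188.
\bibitem{SR} G. J. Sz\'ekely and M. L. Rizzo (2014). Partial distance correlation with methods for dissimilarities. \emph{Annals of Statistics} 42, 2382--2412.
\bibitem{V} P. Valiant (2011). Testing symmetric properties of distributions. \emph{SIAM Journal on Computing} 40, 1927--1968.
\bibitem{Z19} Q. Zhang (2019). Independence test for large sparse contingency tables based on distance correlation. \emph{Statistics \& Probability Letters} 148, 17--22.
\bibitem{Z24} Q. Zhang (2024). On the properties of distance covariance for categorical data: Robustness, sure screening, and approximate null distributions. arXiv:2403.17882.
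\bibitem{Z26} Q. Zhang (2026). Categorical distance correlation under general encodings and its application to high-dimensional feature screening. arXiv:2601.13454.
\end{thebibliography}

\end{document}
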